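\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Channel Cost of Per-Packet Deadlines under the Feasible-Set Test for URLLC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For ultra-reliable, low-latency communications (URLLC), Meng, Zhang and Gross admit periodic traffic to a network with $N$ channels when certain unions of conflict cliques, called feasible sets, have work density at most $N$. We ask how many channels the admitted traffic needs under the best possible scheduler. The answer is not $N$: a seven-link network passes the test and cannot be scheduled.
Call traffic harmonic if all links start together, deadlines equal periods, and the periods $d_1<\dots<d_k$ divide one another. For such traffic on chordal conflict graphs, with $d_1\ge2$, the worst case is $N(1+\sum_{j<k}(1-d_j/d_{j+1}))$ channels, rounded down or up.
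For arbitrary periodic traffic on $n$ links, the worst case is $\Theta(N\log(2+\frac{\log n}{N}))$ on chordal graphs and $\Theta(N\log(2+\frac nN))$ on perfect graphs, although $N$ channels carry the long-run rates in both classes.
We also identify valid forms of the test. If every maximal clique has a link of its own, the test is correct for all $N$ and all harmonic traffic exactly when the clique matrix is totally unimodular. Restricted to its largest feasible sets, the test is correct on chordal graphs, and for $N\ge2$ it is correct on every graph given $O(\sqrt{N\log N})$ spare channels.
\end{abstract}

\begin{IEEEkeywords}
URLLC, per-packet real-time guarantee, schedulability test, feasible set, conflict graph.
\end{IEEEkeywords}

\section{Introduction}

Industrial control and extended reality need individual packets to arrive on time. In the probabilistic per-packet real-time communications (PPRC) model of Chen et al.~\cite{chen}, a reliability target becomes a fixed number of transmission opportunities, to be reserved for every packet before its deadline. An operator who accepts such traffic must know how much spectrum the reservations will take.

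When all links conflict, there is a simple rule. The work density of a link is its number of opportunities divided by its deadline, and $N$ channels suffice if the densities sum to at most $N$~\cite{pfair}. Meng, Zhang and Gross~\cite{mzg} extend this rule to multi-cell networks, where distant links reuse channels. They give a necessary condition on the cliques of the conflict graph. They also propose a sufficient condition on \emph{feasible sets}, which are unions of cliques that meet every maximal set of non-conflicting links.

If deadlines equal periods and every maximal clique is itself a feasible set, the two conditions are the same inequality. They would then determine the real-time capacity exactly. This prompts our question: \emph{how many channels does traffic accepted by the feasible-set test need, if any scheduler may be used?} To separate the cost of deadlines from the familiar cost of graph coloring, we prove our lower bounds on perfect conflict graphs. There, $N$ channels always carry the long-run rates of the accepted traffic.

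\paragraph{Contributions}
\begin{itemize}
\item We show that the schedulability condition of \cite[Theorem~3]{mzg} is not sufficient, already for a unit-disk network of seven links (Theorem~\ref{thm:example}).

\item For harmonic traffic with periods of at least two slots on chordal graphs, we find the worst-case number of channels up to rounding, for every $N$ and every set of periods (Theorem~\ref{thm:exact}). It follows that traffic with $k$ distinct deadlines on a perfect graph needs exactly $kN$ channels in the worst case. Sharing spectrum among deadline classes may thus save nothing.

\item For arbitrary periodic traffic on chordal graphs and on perfect graphs, we find the worst case up to absolute constants, for every $N$ and every number $n$ of links (Theorem~\ref{thm:size}). For $N=1$ it is $\Theta(\log\log n)$ and $\Theta(\log n)$, respectively.

\item Among graphs in which each maximal clique has a private link, we characterize those on which the test is correct for harmonic traffic (Theorem~\ref{thm:tu}). We also show that the largest feasible sets give a correct test on chordal graphs, and an asymptotically correct test on all graphs as $N$ grows, uniformly in the network size and the periods (Theorem~\ref{thm:safe}).
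\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the problem. Section~\ref{sec:main} presents the results, Section~\ref{sec:num} gives numerical examples, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Real-time and perpetual scheduling}

Pfair~\cite{pfair} and DP-Fair~\cite{dpfair} fully use a multiprocessor while meeting all implicit deadlines. Under more general conflicts, a common measure is the factor by which the gaps between services exceed the reciprocals of the service rates. For $N=1$, unit demands and deadlines equal to periods, this factor agrees with our number of channels up to a constant, since $C$ consecutive steps can be grouped into one slot with $C$ channels.

The factor is bounded for interval conflict graphs, by Bar-Noy et al.~\cite{barnoy}, and for matchings, by Biktairov et al.~\cite{poly}. The closest result is that of Mendoza-Cadena et al.~\cite{mmns}. They prove a bound of 2 for matroids and a tight $\Theta(\log n)$ bound for arbitrary independence systems. Theorem~\ref{thm:size} strengthens the order of their lower bound to the independent sets of a perfect graph. It also shows that the constant bound for interval graphs does not extend to chordal graphs. Table~\ref{tab:related} compares these results.

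\begin{table}[!htbp]
\centering
\caption{Worst-case factor when the long-run rates fit on one channel}\label{tab:related}
\begin{tabular}{|l|c|l|}\hline
Conflict structure & Factor & Reference\\\hline
Interval graphs, matchings, matroids & $\Theta(1)$ & \cite{barnoy,poly,mmns}\\\hline
Arbitrary independence systems & $\Theta(\log n)$ & \cite{mmns}\\\hline
Chordal graphs & $\Theta(\log\log n)$ & Theorem~\ref{thm:size}\\\hline
Perfect graphs & $\Theta(\log n)$ & Theorem~\ref{thm:size}\\\hline
\end{tabular}
\end{table}

\subsection{Admission control in wireless networks}

Ganesan~\cite{ganesan} analyzes local admission tests for average bandwidth demands. Tsanikidis and Ghaderi~\cite{tg} study delivery ratios, which allow some deadlines to be missed. Jones and Modiano~\cite{jm} meet multi-hop deadlines by forming independent sets and scheduling these sets regularly. Our lower bounds apply to all schedules that meet every deadline.

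\subsection{Origins of the techniques}

Theorem~\ref{thm:exact} adapts Robson's analysis of memory fragmentation~\cite{robson71,robson74}. For block sizes $1,2,4,\dots,T$, an online allocator needs about $1+\frac12\log_2T$ times the peak memory demand. We borrow two ideas from that analysis: nested regions for the size classes, and an adversary who frees space and refills it. Our scheduler, however, is offline and may place each packet separately.

The upper bound in Theorem~\ref{thm:size} refines time windows repeatedly, in the spirit of Leighton, Maggs and Rao~\cite{lmr}. Private vertices are a standard way to make maximal cliques meet all maximal independent sets~\cite{abg}. Theorem~\ref{thm:tu} applies classical characterizations of total unimodularity~\cite{schrijver}. Parts (a) and (b) of Theorem~\ref{thm:safe} apply known theorems on independent transversals~\cite{haxell,abz,meshulam}. Part (c) is an analogue of the list-coloring theorem of Reed and Sudakov~\cite{rs} for time windows of arbitrarily different lengths.

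\section{System Model and Problem Definition}\label{sec:model}

\subsection{Network and interference model}

We use the model of \cite{mzg}. The vertices of the conflict graph $G_c$ are the $n$ links, and $M_i$ is the set of neighbors of link $i$. Slots are numbered $0,1,\dots$, and a \emph{resource block} (RB) is a pair of a slot and a channel. A schedule assigns an independent set of $G_c$ to each RB. A link may use several channels in one slot.

A graph is \emph{perfect} if chromatic number and clique number agree on every induced subgraph. It is \emph{chordal} if its vertices can be ordered so that the earlier neighbors of each vertex form a clique. We use the following standard facts~\cite{golumbic}. Chordal graphs and their complements are perfect. A chordal graph has at most $n$ maximal cliques, and it stays chordal when a vertex is replaced by mutually adjacent copies. Intersection graphs of subtrees of a tree are chordal. Finally, Lov\'asz's replication lemma gives:
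\begin{itemize}
\item[(P)] In a perfect graph, a multiset of vertices with at most $w$ members in each clique can be split into $w$ independent sets.
\end{itemize}

\subsection{PPRC traffic model}

Link $i$ has integer parameters $(T_i,D_i,X_i)$ with $1\le D_i\le T_i$ and $X_i\ge0$. Starting from an arbitrary slot, it releases a packet every $T_i$ slots. The \emph{window} of a packet consists of the $D_i$ slots beginning with its release. The link must be given $X_i$ RBs in each window, and we call each of these required opportunities a \emph{unit}. The work density is $\rho_i=X_i/D_i$, and $\rho(S)=\sum_{i\in S}\rho_i$.

\begin{definition}[Harmonic Traffic]
Let $d_1<\dots<d_k$ be positive integers, each dividing the next. Traffic is \emph{harmonic} with these periods if every link starts in slot 0 and has $D_i=T_i\in\{d_1,\dots,d_k\}$. We put
\[
\Phi=1+\sum_{j=1}^{k-1}\Big(1-\frac{d_j}{d_{j+1}}\Big).
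\]
\end{definition}

An interval of $d$ slots is \emph{aligned} if it starts at a multiple of $d$.

\subsection{Channel requirement problem}

\begin{definition}[Feasible Set \cite{mzg}]
Let $K$ be a maximal clique containing link $i$. A \emph{feasible set} for $(i,K)$ is a union of maximal cliques through $i$, one of them $K$, that meets every maximal independent set of $G_c$.
\end{definition}

For a positive integer $N$, we consider three conditions.
\begin{itemize}
\item The \emph{clique condition}: $\rho(K)\le N$ for every clique $K$.
\item The \emph{feasible-set test} of \cite{mzg}: every pair $(i,K)$ has a feasible set $S$ with $\rho(S)\le N$.
\item The \emph{neighborhood test}: $\rho(M_i\cup\{i\})\le N$ for every link $i$.
\end{itemize}
Let $C^*$ be the least number of channels on which some schedule serves all units within their windows. The schedule may be computed centrally and offline. Our problem is to find how large $C^*$ can be when the feasible-set test is passed. We call a test \emph{correct} if passing it implies $C^*\le N$.

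\section{Channel Requirements of Admitted Traffic}\label{sec:main}

\subsection{Overview}

A link is \emph{private} to a maximal clique $K$ if it lies in $K$ and has no neighbor outside $K$.

\begin{lemma}\label{lem:tests}
The neighborhood test implies the feasible-set test, which implies the clique condition. The last two are equivalent if every maximal clique meets every maximal independent set. This holds if every maximal clique has a private link.
\end{lemma}
\begin{proof}
The set $M_i\cup\{i\}$ is the union of all maximal cliques through $i$. An independent set that misses it can be extended by $i$, so it is a feasible set. Every feasible set for $(i,K)$ contains $K$, and $K$ is itself feasible if it meets every maximal independent set. If $i$ is private to $K$, then $K=M_i\cup\{i\}$.
\end{proof}

\begin{theorem}[Failure of the Test]\label{thm:example}
There is harmonic traffic on a chordal unit-disk conflict graph with seven links that passes the feasible-set test with $N=1$ and has $C^*>1$.
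\end{theorem}
\begin{proof}
Let $u_1,u_2,u_3,z$ be mutually conflicting links with parameters $(4,4,1)$. For $1\le a<b\le3$, add a link $s_{ab}$ with parameters $(2,2,1)$ that conflicts only with $u_a$ and $u_b$. This graph is chordal. For a unit-disk realization, put the $u_a$ at the corners of an equilateral triangle of side 1, put $z$ at its center, and put $s_{ab}$ at the reflection of the third corner in the side $u_au_b$.

The maximal cliques are $\{u_1,u_2,u_3,z\}$ and the three sets $\{u_a,u_b,s_{ab}\}$. Each has density 1 and a private link, so the test is passed. On one channel, two links $u_a,u_b$ must transmit in the same half of the slots $0,1,2,3$. They occupy both slots of that half, so $s_{ab}$ misses a deadline.
\end{proof}

The proof of \cite[Lemma~3]{mzg} credits a feasible set with $N$ useful transmissions in every slot. A maximal independent set does meet the feasible set, but it may do so in a link that has nothing left to send. We now measure how much can be lost.

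\subsection{The exact requirement for harmonic traffic}

In the example, links with long periods fill a short window while contributing little density. To limit this effect, we give each RB a height and keep links with longer periods under lower ceilings.

Put $d_0=1$ and $1/d_{k+1}=0$. Write $t\bmod d_k=\sum_{j=1}^k t_jd_{j-1}$ with integer digits $0\le t_j<d_j/d_{j-1}$. The \emph{height} of the RB in slot $t$ and channel $c\in\{0,1,\dots\}$ is $c+\sum_j t_j/d_j$. The \emph{ceilings} are
\begin{equation}\label{eq:ceil}
\gamma_{k+1}=0,\qquad \gamma_j=\gamma_{j+1}+N\Big(1-\frac{d_j}{d_{j+1}}\Big)\quad(j=k,\dots,1),
\end{equation}
so that $\gamma_k=N$ and $\gamma_1=N\Phi$.

\begin{algorithm}[!htb]
\caption{Ceiling Scheduling on a Chordal Conflict Graph}\label{alg}
\begin{algorithmic}[1]
\STATE Replace each link $i$ by $X_i$ mutually conflicting copies of demand 1.
\STATE Order the links so that the earlier neighbors of each link form a clique.
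\FOR{each link in this order, and each of its windows in $[0,d_k)$}
\STATE If its period is $d_j$, reserve an RB in the window that has height less than $\gamma_j$ and is not reserved by an earlier neighbor.
\ENDFOR
\STATE Repeat the reservations every $d_k$ slots.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact Channel Requirement]\label{thm:exact}
Fix $N$ and harmonic periods $d_1,\dots,d_k$.
\begin{itemize}
\item[(a)] On a chordal graph, Algorithm~\ref{alg} schedules any harmonic traffic with these periods that satisfies the clique condition, using at most $\lceil N\Phi\rceil$ channels.
\item[(b)] Some harmonic traffic with these periods on a chordal graph, with all $X_i=1$, passes the feasible-set test and has $C^*>N\Phi-\frac{3}{2d_1}$.
\end{itemize}
For $d_1\ge2$, the worst case is therefore $\lfloor N\Phi\rfloor$ or $\lceil N\Phi\rceil$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
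\end{proof}

The lower bound holds against a scheduler that knows the whole network. The graph contains an extension for every set of links that the scheduler might place in a short window.

\begin{corollary}[Separate Bands Are Worst-Case Optimal]\label{cor:k}
Consider periodic traffic with at most $k$ distinct relative deadlines that passes the feasible-set test on a perfect graph. The largest possible value of $C^*$ is $kN$, and it is attained on a chordal graph.
\end{corollary}
\begin{proof}
For each deadline value $d$, take $X_i$ copies of every link with $D_i=d$. By (P), they split into $Nd$ independent sets. Repeat these every $d$ slots on $N$ dedicated channels. Any $d$ consecutive slots then contain all the sets, so $C^*\le kN$.

For equality, apply Theorem~\ref{thm:exact}(b) with $d_j=R^j$. For large $R$, its bound exceeds $kN-1$.
\end{proof}

\subsection{Optimality analysis in the network size}

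The networks in Theorem~\ref{thm:exact}(b) are large. The next theorem shows that chordal networks must be doubly exponential in the factor lost, while exponential size is necessary and sufficient for perfect networks.

\begin{theorem}[Dependence on Network Size]\label{thm:size}
Over all periodic traffic on at most $n$ links that passes the feasible-set test, the largest value of $C^*$ is
\[
\Theta\Big(N\log\Big(2+\frac{\log n}{N}\Big)\Big)\ \text{ on chordal graphs},\qquad
\Theta\Big(N\log\Big(2+\frac{n}{N}\Big)\Big)\ \text{ on perfect graphs}.
\]
The implied constants are absolute. The upper bounds need only the clique condition, and the lower bounds use harmonic traffic.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:size}.
\end{proof}

Both upper bounds come from one argument. With $m$ maximal cliques, all deadlines longer than about $(\log m)/N$ slots can share $O(N)$ channels. The lower bound for perfect graphs needs a second construction, in which links are subtrees of a tree and conflict when they are disjoint.

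\subsection{Valid schedulability tests}

One way to repair the test is to restrict the topology. The \emph{clique matrix} $Q$ has a row for each maximal clique and a column for each link, with entry 1 for membership and 0 otherwise. It is \emph{totally unimodular} if all its square submatrices have determinant $0$ or $\pm1$.

\begin{theorem}[Topologies on Which the Test Is Correct]\label{thm:tu}
If $Q$ is totally unimodular, the feasible-set test is correct on $G_c$ for all $N$ and all harmonic traffic. If every maximal clique of $G_c$ has a private link, the converse also holds.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tu}.
\end{proof}

The first statement covers interval graphs, bipartite graphs, and line graphs of bipartite graphs. The last class describes primary interference among links that join base stations to users.

The other repair keeps the topology and the traffic arbitrary, and uses only the largest feasible sets $M_i\cup\{i\}$.

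\begin{theorem}[The Largest Feasible Sets]\label{thm:safe}
Suppose that periodic traffic passes the neighborhood test.
\begin{itemize}
\item[(a)] If $G_c$ is chordal, then $C^*\le N$.
\item[(b)] For every $G_c$, we have $C^*\le2N$.
\item[(c)] For every $G_c$ and $N\ge2$, we have $C^*\le N+\lceil24\sqrt{N\ln N}\rceil$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:safe}.
\end{proof}

Thus, on chordal graphs, the largest feasible sets lose nothing, while the smallest lose an unbounded factor. Part (c) has no dependence on $n$ or on the degrees. The reason is that, under the neighborhood test, a link can have many neighbors only if most of them have long deadlines. Their loads are then strongly concentrated.

\subsection{Remarks: implementation}

Once the order is fixed, a link running Algorithm~\ref{alg} needs only the ceilings and the reservations of its neighbors. The proof uses only that each link and its earlier neighbors have total density at most $N$. The algorithm therefore works on any graph with such an order. Theorem~\ref{thm:safe} asserts the existence of schedules, and we do not claim that the local-deadline-partition algorithm of \cite{mzg} finds them.

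Geometry can bound the loss. In a unit-disk graph, six cliques cover $M_i\cup\{i\}$. Traffic that passes the feasible-set test there needs at most $12N$ channels, by Theorem~\ref{thm:safe}(b).

\section{Numerical Examples}\label{sec:num}

Table~\ref{tab:num} evaluates Theorem~\ref{thm:exact}. The upper and lower bounds give the same integer in every entry, so these are exact worst cases. Three periods in ratio $1:2:4$ can already double the required spectrum. The table says nothing about typical deployments.

\begin{table}[!htbp]
\centering
\caption{Worst-case channels for admitted harmonic traffic on chordal graphs}\label{tab:num}
\begin{tabular}{|l|c|c|c|}\hline
Periods (slots) & $\Phi$ & $N=4$ & $N=10$\\\hline
4, 8 & 1.5 & 6 & 15\\\hline
4, 8, 16 & 2 & 8 & 20\\\hline
10, 100, 1000 & 2.8 & 12 & 28\\\hline
2, 4, 8, 16, 32 & 3 & 12 & 30\\\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:end}

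Heterogeneous deadlines have a channel cost that the feasible-set test does not detect. We have determined this cost up to rounding for harmonic traffic with periods of at least two slots on chordal graphs, and up to constants for all periodic traffic on chordal and perfect graphs. The largest feasible sets still give a guarantee on every graph.

Two questions remain open. We do not know whether the neighborhood test is correct on every graph with no spare channels. We also do not know whether the bound $\lceil N\Phi\rceil$ extends from chordal graphs to all perfect graphs.

\appendices

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\subsection{Upper bound}

The copying step preserves chordality and the clique condition, so assume that all $X_i=1$. Every reserved RB has height less than $N\Phi$, and hence channel index at most $\lceil N\Phi\rceil-1$. It remains to show that an RB is always available.

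Consider a link of period $d_j$ and one of its windows $W$. Within $W$, the digits $t_1,\dots,t_j$ take each combination of values once, and the other digits are fixed. The heights of the RBs in $W$ are therefore
\[
\theta,\quad \theta+1/d_j,\quad \theta+2/d_j,\quad\dots
\]
for some $\theta\in[0,1/d_j)$. Any interval $[y,y')$ with $0\le y<y'$ contains more than $(y'-y)d_j-1$ of them.

Give an RB of height $h$ the price
\[
f(h)=\sum_{l=j}^k\Big(\frac1{d_l}-\frac1{d_{l+1}}\Big)\mathbf 1\{\gamma_{l+1}\le h<\gamma_j\}.
\]
Thus $f=1/d_l$ on $[\gamma_{l+1},\gamma_l)$ for $l\ge j$, and $f=0$ from $\gamma_j$ on. By \eqref{eq:ceil},
\[
\int_0^\infty f(h)\,dh=\sum_{l=j}^k N\Big(\frac1{d_l}-\frac1{d_{l+1}}\Big)=\frac N{d_j}.
\]
Apply the counting bound to each indicator in $f$. The coefficients sum to $1/d_j$, so the RBs of $W$ below $\gamma_j$ have total price greater than $N-1/d_j$.

Now take an earlier neighbor of period $d_l$. If $l\ge j$, it holds at most one RB in $W$. That RB is below $\gamma_l$, so its price is at most $1/d_l$. If $l<j$, the neighbor holds $d_j/d_l$ RBs in $W$, each of price at most $1/d_j$. In both cases, the price it holds is at most its density.

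The earlier neighbors and the current link form a clique. Hence the earlier neighbors hold total price at most $N-1/d_j$, and some RB below $\gamma_j$ is free.

\subsection{Lower bound}

\emph{The network.} All links have demand 1. Let $F$ be a clique with $\rho(F)<N$. To \emph{extend $F$ at level $j$}, create as many new links of period $d_j$ as possible, perhaps none, while keeping their density together with $F$ strictly below $N$. Make them conflict with one another and with $F$. Together with $F$ they form a \emph{level-$j$ clique} $K$, which satisfies
\begin{equation}\label{eq:full}
N-1/d_j\le\rho(K)<N.
\end{equation}
Also create a \emph{guard} of period $d_k$ that conflicts exactly with $K$. The guard is not a member of $K$. All densities are multiples of $1/d_k$, so $K$ and its guard have total density at most $N$.

Begin by extending the empty set at level $k$. For $j=k-1,\dots,1$, extend every subset of every level-$(j+1)$ clique at level $j$, using fresh links each time.

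The order of creation shows that the graph is chordal. Every clique lies within the set $K\cup\{\text{guard}\}$ of the extension that created its last link. These sets are therefore the maximal cliques, and each has its guard as a private link. By Lemma~\ref{lem:tests}, the feasible-set test is passed.

\emph{Averaging.} Fix a schedule on $C$ channels that meets all deadlines. We choose random aligned intervals $W_k\supset\dots\supset W_1$ with $|W_j|=d_j$, and level-$j$ cliques $K_j$. Each link of $K_j$ will have one \emph{marked} RB that it uses in $W_j$.

Take $W_k=[0,d_k)$ and the unique level-$k$ clique, and mark one RB for each of its links. Given level $j+1$, choose $W_j$ uniformly among the aligned subintervals of $W_{j+1}$ of length $d_j$. Let $F_j$ consist of the links of $K_{j+1}$ whose marks lie in $W_j$, and let $K_j$ be its extension. The new links have period $d_j$, so each uses an RB in $W_j$, which we mark.

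Put $m_j=\mathbb E|K_j|/d_j$ and $\ell_j=\mathbb E\rho(K_j)$. Each link of $K_{j+1}$ enters $F_j$ with probability $d_j/d_{j+1}$. The number of new links in $K_j$ is $d_j(\rho(K_j)-\rho(F_j))$. Hence
\[
m_k=\ell_k,\qquad m_j=m_{j+1}+\ell_j-\frac{d_j}{d_{j+1}}\ell_{j+1}.
\]
The links of $K_1$ use distinct RBs in $W_1$, so $C\ge m_1$. Summing the recurrence and using \eqref{eq:full} gives
\[
C\ge\ell_1+\sum_{j=1}^{k-1}\Big(1-\frac{d_j}{d_{j+1}}\Big)\ell_{j+1}
\ge N\Phi-\frac1{d_1}-\sum_{j=1}^{k-1}\frac{d_j}{d_{j+1}}\Big(\frac1{d_j}-\frac1{d_{j+1}}\Big).
\]
Since $d_j/d_{j+1}\le1/2$, the last sum is less than $1/(2d_1)$. This proves (b). For $d_1\ge2$, the integer $C$ exceeds $N\Phi-1$ and is therefore at least $\lfloor N\Phi\rfloor$.

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

\subsection{Upper bounds}

Let $G_c$ be perfect with $m$ maximal cliques. Put $\lambda=\ln(4m)$, and let $b$ be the least power of two with $b\ge\max\{1,\lambda/N\}$. We prove
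\begin{equation}\label{eq:upper}
C^*\le16N+4N\log_2b.
\end{equation}
This gives both upper bounds, since $m\le n$ for chordal graphs and $m\le2^n$ always.

Let $D_i'$ be the power of two in $(D_i/4,D_i/2]$, or 1 if $D_i=1$. Any $D_i$ consecutive slots contain an aligned interval of length $D_i'$. It therefore suffices to schedule the harmonic traffic $(D_i',D_i',X_i)$, whose cliques have density at most $4N$. Each of the $\log_2b$ periods below $b$ can be served on $4N$ dedicated channels, by (P).

We assign the other units to successively shorter intervals. At the stage for a power of two $d\ge b$, each unit of period at least $d$ is assigned to an aligned interval $W$ of length $d$ inside its window. For a maximal clique $K$, let $u_W(K)$ count the units of its links assigned to $W$. Let $\rho'_{<d}(K)$ be the density of its links of period below $d$. We maintain
\begin{equation}\label{eq:inv}
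u_W(K)/d+\rho'_{<d}(K)\le\mu_d\qquad\text{for all }W,K.
\end{equation}
Start with $d$ equal to the larger of $b$ and the longest period, and with $\mu_d=4N$.

If $d>b$, send each unit of $W$ independently to a uniformly random half of $W$. We have $u_W(K)\le\mu_dd$. By Hoeffding's inequality, the probability that some half receives more than
\[
u_W(K)/2+\sqrt{\mu_dd\lambda/2}
\]
units of $K$ is at most $2e^{-\lambda}=1/(2m)$. Some split of $W$ is thus good for all maximal cliques. Fix such a split for each $W$, and assign the units of period $d/2$ to their own windows. The left side of \eqref{eq:inv} grows by at most $\sqrt{2\mu_d\lambda/d}$. We may therefore take $\sqrt{\mu_{d/2}}=\sqrt{\mu_d}+\sqrt{\lambda/(2d)}$. At the last stage,
\[
\sqrt{\mu_b}\le2\sqrt N+\sqrt{\frac{\lambda}{2b}}\sum_{s\ge1}2^{-s/2}\le4\sqrt N.
\]
Each aligned interval of length $b$ now holds at most $16Nb$ units of any clique. By (P), these fit on $16N$ channels. This proves \eqref{eq:upper}.

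\subsection{Lower bound for chordal graphs}

A single link with parameters $(1,1,N)$ needs $N$ channels. This settles both lower bounds when the argument of the outer logarithm is bounded.

Apply the construction of Appendix~\ref{app:exact} with $d_j=2^j$. Then $\Phi=(k+1)/2$ and $C^*\ge\lfloor N\Phi\rfloor\ge Nk/2$. Every clique has at most $w=N2^k$ links. There are at most $\sum_{s<k}2^{sw}\le2\cdot2^{(k-1)w}$ extensions, and each creates at most $w$ links. So the network has at most $2^{kw}\le2^{N4^k}$ links. For $\log_2n\ge4N$, take $k=\lfloor\log_4((\log_2n)/N)\rfloor$.

\subsection{Lower bound for perfect graphs}

\emph{The network.} Fix $k\ge1$, and let $s\ge1$ be least with $2^s\ge k$, so that $2^s\le2k$. Take a complete binary tree with its root at depth 0 and its leaves at depth $k+s$. Two nodes are \emph{comparable} if they are equal or one is an ancestor of the other.

Links will be connected sets of nodes, and two links conflict when they are disjoint. The conflict graph is thus the complement of a chordal graph. All links have demand 1, start in slot 0, and have deadline equal to period. There are two kinds.
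\begin{itemize}
\item Take a node $x$ of depth $h\in\{1,\dots,k\}$ and a set $Y$ of exactly half of its $2^s$ descendants at depth $h+s$. The link $P(x,Y)$ consists of the nodes of depth at least $h$ that are comparable with a node of $Y$. Its period is $2^{h+2}$.
\item Each single node is a link of period $2^{k+s+2}$.
\end{itemize}
The number of links is at most $2^{k+1}2^{2k}+2^{k+s+1}\le2^{3k+2}$.

The density of $P(x,Y)$ is half the fraction of the leaves that it contains. Pairwise disjoint links of the first kind therefore have total density at most $1/2$. All links of the second kind together have density below $1/2$. So every clique has density at most 1.

Pairwise intersecting subtrees of a tree have a common node. Hence each maximal independent set consists of all links through some node. A maximal clique covers every node, since an uncovered node could be added as a link. Thus every maximal clique meets every maximal independent set.

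\emph{Counting RBs.} Fix a schedule that meets all deadlines, and consider its first $L=2^{k+2}$ slots. Label each used RB by a node common to its links. We claim that at least $kL/24$ RBs are used.

Fix $h\in\{1,\dots,k\}$ and an aligned interval $W$ of length $2^{h+2}$. Call a node of depth $h+s$ \emph{touched} if it is comparable with a label in $W$ of depth at least $h$. For each $x$ of depth $h$, more than half of its descendants at depth $h+s$ are touched. Otherwise we could choose $Y$ among the untouched ones, and $P(x,Y)$ would not be served in $W$.

So at least $2^{h+s-1}$ nodes are touched. A label of depth $g\ge h$ touches at most $2^{h+s-g}+1$ of them. Dividing by $2^s$ gives
\[
\sum_{\substack{\text{RBs in }W\text{ with}\\ \text{label depth }g\ge h}}\big(2^{h-g}+2^{-s}\big)\ \ge\ 2^{h-1}=\frac{|W|}{8}.
\]
Sum over all $h$ and all such $W\subseteq[0,L)$. The right side totals $kL/8$. Each RB contributes at most $2+k2^{-s}\le3$ to the left side. This proves the claim.

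\emph{General $N$.} Take $N$ copies of this network, and let links in different copies always conflict. The complement is still chordal, and cliques have density at most $N$. A maximal clique contains a maximal clique of each copy, and a maximal independent set is a maximal independent set of one copy. By Lemma~\ref{lem:tests}, the feasible-set test is passed.

Each RB serves only one copy, so $C^*\ge Nk/24$. There are at most $N2^{3k+2}$ links. For $n\ge32N$, take $k=\lfloor(\log_2(n/N)-2)/3\rfloor$.

\section{Proof of Theorem~\ref{thm:tu}}\label{app:tu}

We use two classical results \cite[Theorems 19.3 and 19.4]{schrijver}.
\begin{itemize}
\item (Baum and Trotter.) Let $Q$ be totally unimodular, let $b$ and $u\ge0$ be integer vectors, and let $r$ be a positive integer with $Qu\le rb$. Then $u$ is a sum of $r$ nonnegative integer vectors $v$, each satisfying $Qv\le b$.
\item (Ghouila-Houri.) A matrix is totally unimodular if and only if every set of its columns can be split into two parts whose sums differ by a vector with entries in $\{-1,0,1\}$.
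\end{itemize}

Suppose that $Q$ is totally unimodular and that the test is passed. Let $\rho^{(j)}$ be the density vector restricted to periods $d_1,\dots,d_j$, with $\rho^{(0)}=0$ and $d_0=1$. The vector $b_j=d_j(N\mathbf1-Q\rho^{(j)})$ is integral, and it is nonnegative by the clique condition.

For $j=k,\dots,0$, we assign the units of periods $d_{j+1},\dots,d_k$ to aligned intervals of length $d_j$ inside their windows. We require the vector $u$ of unit counts in each interval to satisfy $Qu\le b_j$. For $j=k$, we have $u=0$. For $j\ge1$, adding the interval's own units of period $d_j$ gives a vector $u'$ with
\[
Qu'\le d_j(N\mathbf1-Q\rho^{(j-1)})=(d_j/d_{j-1})\,b_{j-1}.
\]
The first result splits $u'$ among the subintervals of length $d_{j-1}$, as required. At $j=0$, each slot has $Qu\le N\mathbf1$. One more application splits $u$ into $N$ independent sets.

Conversely, suppose that $Q$ is not totally unimodular, and choose a private link $z_K$ in each maximal clique $K$. Their columns are unit vectors, so the matrix without them is not totally unimodular either. By the second result, there is a set $U$ of other links such that every split of $U$ into two parts puts more than $\lceil|U\cap K|/2\rceil$ links of some maximal clique $K$ into one part.

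Take $N=|U|$. Give the links of $U$ parameters $(2,2,1)$, give $z_K$ parameters $(1,1,N-\lceil|U\cap K|/2\rceil)$, and give all other links demand 0. By Lemma~\ref{lem:tests}, this harmonic traffic passes the test. A schedule on $N$ channels would split $U$ between slots 0 and 1, with at most $\lceil|U\cap K|/2\rceil$ links of each $K$ in either slot. This is impossible.

\section{Proof of Theorem~\ref{thm:safe}}\label{app:safe}

Delete all links with $X_i=0$. Each slot has finitely many possible assignments. By K\H onig's lemma, it therefore suffices to schedule any finite set of packets.

\subsection{Parts (a) and (b)}

Let $H$ be a finite graph whose vertices are partitioned into classes. An \emph{independent transversal} is an independent set with one vertex in each class. One exists if, for every $p\ge1$, every union of $p$ classes induces a subgraph of domination number at least $2p-1$~\cite{haxell,meshulam}. If $H$ is chordal, domination number at least $p$ suffices~\cite{abz,meshulam}.

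Given $C$ channels, let the vertices of $H$ be the pairs consisting of a unit and an RB in its window. The pairs of one unit form a class. Join two pairs if they have the same RB and their links are equal or in conflict. An independent transversal is then a valid schedule. For each RB, the corresponding part of $H$ arises from an induced subgraph of $G_c$ by copying vertices. So $H$ is chordal if $G_c$ is.

Give each pair of link $i$ weight $1/(CD_i)$, so that each class has weight 1. The windows of a link are disjoint, so link $i$ has at most $X_i$ pairs at any RB. By the neighborhood test, every closed neighborhood in $H$ has weight at most $N/C$. Dominating $p$ classes therefore takes at least $pC/N$ vertices. Taking $C=N$ proves (a), and taking $C=2N$ proves (b).

\subsection{Part (c)}

Put $\varepsilon=4\sqrt{(\ln N)/N}$ and $C=N+\lceil6\varepsilon N\rceil$, which is the claimed bound. If $\varepsilon>1/4$, part (b) applies. So assume $\varepsilon\le1/4$, which forces $N\ge4$.

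\emph{Random intervals.} Let $b_i$ be the largest power of two not exceeding $\max\{1,\varepsilon D_i\}$. Then $D_i<2b_i/\varepsilon$. The aligned intervals of length $b_i$ inside a window of link $i$ cover at least $(1-2\varepsilon)D_i$ of its slots. Each unit chooses one of these intervals uniformly and independently.

For a link $i$ and an aligned interval $I$ of length $b_i$, let $Z_{i,I}$ count the units of links in $M_i\cup\{i\}$ whose chosen intervals lie inside $I$. Suppose that $Z_{i,I}\le Cb_i$ for all $i$ and $I$. Process the units in nondecreasing order of interval length. Give each an RB in its interval that is not yet used by its own link or by a neighbor. Aligned intervals whose lengths are powers of two are nested or disjoint. So at most $Z_{i,I}-1$ earlier units can obstruct a unit of link $i$ that chose $I$, and the procedure succeeds.

It remains to avoid all the events $E_{i,I}=\{Z_{i,I}>Cb_i\}$.

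\emph{Probabilities.} An aligned interval of length $b_l$ lies in at most one window of link $l$. In expectation it receives at most $\rho_lb_l/(1-2\varepsilon)$ units of $l$. Hence
\[
\mathbb EZ_{i,I}\le\mu:=\frac{Nb_i}{1-2\varepsilon}.
\]
Since $(1+\varepsilon)\mu\le(1+6\varepsilon)Nb_i\le Cb_i$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\Pr(E_{i,I})\le e^{-\varepsilon^2\mu/3}\le N^{-5b_i}.
\end{equation}

\emph{Dependencies.} The event $E_{i,I}$ depends only on units of links $l\in M_i\cup\{i\}$ with $b_l\le b_i$ whose windows meet $I$. At most $b_i/D_l+2$ windows of $l$ meet $I$, and $D_l<2b_i/\varepsilon$. The number of these units is thus at most
\[
\sum_l\rho_l(b_i+2D_l)\le5Nb_i/\varepsilon.
\]
In the other direction, a unit of link $l$ affects only events $E_{j,J}$ with $j\in M_l\cup\{l\}$ and $b_j\ge b_l$. For each such $j$, it affects at most $D_l/b_j+2\le3/\varepsilon$ events.

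Assign to each event of link $j$ the number $x_j=\varepsilon^2/(30N^2D_j)$. Since $X_j\ge1$, the neighborhood test at $l$ gives $\sum_{j\in M_l\cup\{l\}}1/D_j\le N$. The numbers assigned to the events that share a unit with $E_{i,I}$ therefore sum to at most
\[
\frac{5Nb_i}{\varepsilon}\cdot\frac3\varepsilon\cdot\frac{\varepsilon^2}{30N}=\frac{b_i}2 .
\]
As $1-x\ge e^{-2x}$ on $[0,1/2]$, the product of $1-x_j$ over these events is at least $e^{-b_i}$. Also,
\[
x_i\ge\frac{\varepsilon^3}{60N^2b_i}\ge\frac{N^{-7/2}}{b_i}.
\]
Using $b_i\le e^{b_i}$, $N^{3/2}\ge e^2$ and \eqref{eq:chernoff}, we obtain
\[
x_i\prod(1-x_j)\ \ge\ N^{-7/2}e^{-2b_i}\ \ge\ N^{-5b_i}\ \ge\ \Pr(E_{i,I}).
\]
This is the hypothesis of the general Lov\'asz local lemma \cite[Lemma 5.1.1]{as}. With positive probability none of the events occurs, which proves (c).

\end{document}
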